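# Instance-optimal batch conformal prediction for classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A batch prediction set is a list of label vectors that contains the true labels of $m$ new examples with probability $1-\alpha$, whatever these labels are. It gives simultaneous bounds on the number of examples from each class, in the batch or in a part of it. We determine, up to logarithmic factors, how tight such bounds can be for every data distribution and all sample sizes.

We construct one batch prediction set, valid for any classifier and any label shift, whose bounds are computed by convex programming. If the classifier is correct up to a change of class proportions, these bounds are within logarithmic factors of those of every valid method. This includes methods designed for the true distribution and for a single question. For an arbitrary classifier, the same holds against all methods based on its predicted labels, and the size of the set has the smallest exponential growth rate that its scores allow.

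Monotone combinations of conformal $p$-values cannot have these properties. For two Gaussian classes, their count intervals have length $m^{1-o(1)}$ instead of $m^{1/2+o(1)}$. For unbalanced batches, their prediction sets can be exponentially too large.

## 1 Introduction

Conformal prediction turns the output of a trained classifier into statements with distribution-free coverage. We consider the case where the statement concerns a whole batch of new examples, in the framework of Gazin, Heller, Roquain and Solari (2024), henceforth GHRS.

Formally, each example has a covariate in a measurable space $\mathcal X$ and a label in $[K]=\{1,\dots,K\}$. Given the labels, the covariates are independent, and those of class $k$ have an unknown law $P_k$. We observe a calibration sample $(X_i,Y_i)_{i\in[n]}$ with $n_k\ge1$ examples from class $k$. We also observe the covariates $(X_{n+i})_{i\in[m]}$ of a batch with unknown label vector $Y=(Y_{n+i})_{i\in[m]}$. A pre-trained machine provides non-conformity scores $S(x)=(S_k(x))_{k\in[K]}$. A batch prediction set $\mathcal C\subset[K]^m$ is *valid* if, for all class laws,
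$$
\mathbb P(Y\in\mathcal C\mid Y=y)\ge1-\alpha\qquad\text{for every }y\in[K]^m. \tag{1}
$$
This guarantee is unaffected by label shift. Any function of $Y$, such as the number of animals of a species in a batch of images, can then be bounded by its extreme values over $\mathcal C$.

GHRS obtain (1) by combining conformal $p$-values (Bonferroni, Simes, adaptive Simes, Fisher) or by permuting an estimated likelihood ratio (LRT) statistic. In their experiments, the preferable combination depends on the signal strength, and the count bounds improve little on Bonferroni's. They also ask how to compute and summarize the set for large batches. This leaves a basic question: how informative can a valid batch prediction set be, and can one tractable method reach that limit in all regimes?

Our contributions are the following.

- We introduce the *half-space batch prediction set*. It satisfies (1) and is described by convex constraints, whose number is polynomial in $n+m$ for fixed $K$ (§2).
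- Our main result, Theorem 3.1, shows that its bounds are optimal instance by instance, up to a factor of order $K^2\log^2(n+m)$. The optimal length is a Hellinger modulus over relabelings of the batch. The result is non-asymptotic, and the classes may be rare, nearly separated, nearly identical or linearly dependent.
- We find the optimal growth rate of the size under (1), and show that the same set attains it for any machine (Theorem 3.3).
- We prove that no monotone method, including all those listed above, achieves either kind of optimality (Theorem 4.1).

We close with related work. Joint prediction sets go back to Vovk (2013), and Lee et al. (2024) predict functions of an exchangeable batch. Behboodi et al. (2025) bound the size from below by the conditional entropy, and attain the bound when the conditional law of the labels is known. Tibshirani et al. (2026) derive the optimal set for one exchangeable test example.

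Bounds for subsets chosen after seeing the data originate in multiple testing (Genovese and Wasserman, 2004; Goeman and Solari, 2011). Conformal versions are given by Gazin, Blanchard and Roquain (2024) and Song et al. (2026). Goeman et al. (2021) show that admissible bounds come from closed testing, which leaves the choice of local tests open.

For population class proportions, efficiency and rates are known under identifiability conditions (Hall and Titterington, 1984; Vaz et al., 2019; Garg et al., 2020). Finite-sample confidence regions for label shift weights are given by Si et al. (2023) and Li et al. (2026). To our knowledge, no earlier method has an instance-wise optimality guarantee for the counts of the batch itself.

Our proofs build on several known ideas. Hellinger moduli and their convex duals appear in Donoho and Liu (1991) and Juditsky and Nemirovski (2009), and instance-wise benchmarks for intervals in Cai et al. (2013). Comparing laws on half-spaces or on likelihood ratio sets is due to Wolfowitz (1954) and Yatracos (1985). Pensia et al. (2024) show that thresholding a likelihood ratio preserves the Hellinger distance up to a logarithm, and Compton and Valiant (2025) use such a property for adaptive estimation. Our key Lemma B.4 can be seen as a counterpart for the decomposition of a mixture into $K$ components, each known to a different accuracy.

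## 2 Method using half-space frequencies

### 2.1 Half-space batch prediction set

Let $\mathcal G$ be a class of measurable subsets of $\mathcal X$ that contains $\mathcal X$ and is closed under complements. Assume that it has at most $(r+1)^V$ traces on any $r$ points, and that suprema over it are measurable. Our *default class* consists of:

- the sets $\{x:\langle w,S(x)\rangle\ge s\}$, for $w\in\mathbb R^K$ and $s\in\mathbb R$, and their complements;
- the unions of decision regions $\{x:\hat y(x)=k\}$, where $\hat y(x)$ is the first minimizer of $k\mapsto S_k(x)$.

By Sauer's lemma, $V=K+2$ works for this class. In general, let
$$
\mathcal A=\{G\cap G':G,G'\in\mathcal G\},\qquad L=\log(4K/\alpha)+2V\log(n+m+1).
$$

A *soft labeling* is a matrix $z\in[0,1]^{m\times K}$ whose rows sum to one. Label vectors are identified with the soft labelings having entries in $\{0,1\}$. Define
$$
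\nu_k^z(A)=\sum_{i\in[m]}z_{ik}\mathbf 1\{X_{n+i}\in A\},\qquad m_k(z)=\sum_{i\in[m]}z_{ik}.
$$
Let $\hat P_k$ be the empirical law of the calibration covariates of class $k$. We denote by $\mathcal Z_\alpha$ the set of soft labelings such that
$$
\Big(\sqrt{\nu^z_k(A)}-\sqrt{m_k(z)\hat P_k(A)}\Big)^2\le 2L\Big(1+\frac{m_k(z)}{n_k}\Big)\quad\text{for all }k\in[K],\ A\in\mathcal A. \tag{2}
$$
The half-space batch prediction set is $\mathcal C^m_\alpha=\mathcal Z_\alpha\cap[K]^m$.

Informally, (2) requires the class-calibrated conformal $p$-values to look uniform for every score $\langle w,S(\cdot)\rangle$. In particular, a labeling is also rejected when it conforms too well.

**Theorem 2.1.** *The set $\mathcal C^m_\alpha$ satisfies (1), for any machine and any sample sizes.*

The proof is given in §A.1.

### 2.2 Computing bounds

A *query* $c$ consists of a region $U\in\mathcal G$ and functions $c_k:\mathcal X\to[0,1]$, $k\in[K]$, that are constant on $U$ and on $U^c$. Its value and its reported interval are
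$$
c(z)=\sum_{i,k}z_{ik}c_k(X_{n+i}),\qquad I_\alpha(c)=\{c(z):z\in\mathcal Z_\alpha\}.
$$
Examples are the count of a class and the number of false discoveries among the examples whose score is below a threshold. By Theorem 2.1, all the intervals $I_\alpha(c)$ cover simultaneously with conditional probability at least $1-\alpha$. We write $|I|$ for the length of an interval, with $|\emptyset|=0$.

For $x,p\ge0$, the inequality $(\sqrt x-\sqrt p)^2\le r$ holds if and only if $x+p-r\le2s$ and $s^2\le xp$ for some $s$. Hence $\mathcal Z_\alpha$ is convex. Each endpoint of $I_\alpha(c)$ is the value of a second-order cone program with at most $K(n+m+1)^{2V}$ cone constraints. For the default class and fixed $K$, this program can be written down in polynomial time. It is a concise description of a set that typically has exponentially many elements.

## 3 Optimality

Coverage is always required in the conditional sense (1). To measure performance, we let the batch labels be iid with arbitrary unknown proportions $\pi$, unrelated to $(n_k)_k$.

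Let $f_k$ be a density of $P_k$ with respect to a $\sigma$-finite measure $\rho$, and write $f_w=\sum_kw_kf_k$ for $w\in\mathbb R^K$. The batch covariates have law $\mu=\sum_k\pi_kP_k$, and the posterior probabilities are $\eta_k=\pi_kf_k/f_\pi$. Throughout, $\delta\in(0,1/4)$, and $C_\delta$ denotes a constant depending only on $\delta$.

### 3.1 Optimal bounds

A *competitor* for a query $c$ is a possibly randomized interval $I$ such that
$$
\mathbb P(c(Y)\in I\mid Y=y)\ge1-\alpha
$$
for all $y$ and all class laws. It uses the batch covariates and $n'_k$ calibration examples from each class $k$. We allow $n_k'=\infty$, meaning that $P_k$ is known, so that coverage is required only for the true $P_k$. A competitor need not come from a batch prediction set, and it may be designed for the true $\pi$ and $(P_k)_k$.

A *relabeling* is a measurable map $q$ from $\mathcal X$ to the probability vectors on $[K]$. If labels are drawn from $q$, class $k$ has expected count $m_k(q)=m\int q_k\,d\mu$ and covariate law $Q_k=mq_k\mu/m_k(q)$. With $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, define
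$$
D(q)=\sum_k\min\{m_k(q),n_k'\}\,d_H^2(Q_k,P_k),
$$
omitting the terms with $m_k(q)=0$. The *modulus* of the query is
$$
\omega_\delta(c)=\sup\Big\{m\Big|\sum_k\int c_k(q_k-\eta_k)\,d\mu\Big|\ :\ D(q)\le\delta^2\Big\}. \tag{3}
$$
It is the largest expected change in the query that a nearly undetectable relabeling can produce.

To compete with methods that use the raw covariates, the class $\mathcal G$ must capture the information in them. We use the following condition:
$$
\{x:f_w(x)\ge0\}\in\mathcal G\quad\text{for every }w\in\mathbb R^K. \tag{M}
$$
The default class satisfies (M) when $1-S_k$ is the posterior probability of class $k$ under some positive class proportions, which need not be known. For $K=2$, it suffices that $S_1$ be a strictly monotone function of the likelihood ratio. Condition (M) plays no role in coverage.

**Theorem 3.1.** *Let $\Gamma=C_\delta KL\log(2m)$, with $C_\delta$ large enough. For all class laws, proportions and sample sizes, the following hold.*

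*(i) For every query $c$ and every competitor $I$, with probability at least $1-2\alpha-2\delta$,*
$$|I|+2\ge\delta^{3/2}\omega_\delta(c)/8 .$$

*(ii) Assume (M), and $n_k\ge\min(m,\Gamma n_k')$ for all $k$. With probability at least $1-2\delta$, simultaneously for all queries $c$,*
$$|I_\alpha(c)|\le\Gamma\,(\omega_\delta(c)+1).$$

*Consequently, under the assumptions of (ii), every query and every competitor satisfy*
$$
\mathbb P\Big(|I_\alpha(c)|\le17\delta^{-3/2}\,\Gamma\,(|I|+1)\Big)\ge1-2\alpha-4\delta. \tag{4}
$$

The proof is given in §A.3 and §A.4. For the default class and fixed $\alpha,\delta$, we have $\Gamma=O(K^2\log^2(n+m))$.

If all $n_k\ge m$, the competitor may know the class laws exactly. For a class with fewer calibration examples, it receives a fraction $1/\Gamma$ of them. Any class laws satisfy (M) for some $\mathcal G$ with $V=O(K)$. Thus (3) characterizes the best achievable length for every distribution, up to these factors.

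The next result makes no assumption on the machine.

**Corollary 3.2.** *Use the default class, and assume $n_k\ge\min(m,\Gamma n'_k)$ for all $k$. Then (4) holds whenever the query and the competitor depend on the covariates only through the predicted labels.*

*Proof.* Apply Theorem 3.1 to the covariate $\hat y(X)$ and the class of all subsets of $[K]$, with the same $V$. Condition (M) is then automatic. The resulting constraints are among those in (2), so the resulting intervals contain ours. ∎

**Remark 3.1.** Two relabelings illustrate the modulus when $c$ is the count of class $k$.

- *Overlap.* Let $O=m\int\eta_k(1-\eta_k)d\mu$ and $\theta\in[0,1]$. Take $q_l=\eta_l(1-\theta\eta_k)$ for $l\ne k$. Lemma B.3(c) gives $D(q)\le4\theta^2O$, so $\omega_\delta(c)\ge\min(O,\delta\sqrt O/2)$.
- *Finite calibration.* Suppose $\pi_k>0$, and move an expected number $w\le m\pi_j$ of randomly chosen examples from a class $j\neq k$ to class $k$. Then $D(q)\le2wn_k'/(m\pi_k)$, so $\omega_\delta(c)\ge\min\{m\pi_j,\delta^2m\pi_k/(2n_k')\}$. This holds even for a perfect machine.

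### 3.2 Optimal size

For proportions $\tau$, let $H_\tau$ be the conditional entropy of one label given its score vector. Let $\mathcal T$ be the set of proportions $\tau$ that give $S(X)$ the same law as $\pi$ does, and put
$$
H^*=\sup_{\tau\in\mathcal T}H_\tau,\qquad n_{\min}=\min_kn_k .
$$

**Theorem 3.3.** *Use the default class. Fix any machine, class laws and $\pi$, and let $m\to\infty$ with $\log(n+m)=o(m\wedge n_{\min})$. Let $\varepsilon>0$.*

*(i) We have $\mathbb P(\log|\mathcal C_\alpha^m|\le m(H^*+\varepsilon))\to1$.*

*(ii) Every valid set $\mathcal C$ that depends on the covariates only through their score vectors satisfies*
$$\mathbb P(\log|\mathcal C|\ge m(H^*-\varepsilon))\ge1-\alpha-o(1).$$
*Under (M), this holds for every valid set.*

*(iii) If the $K$ class laws of $S(X)$ are linearly independent, then $H^*=H_\pi$, and our class count intervals have length $O_{\mathbb P}\big(m\sqrt{L/(m\wedge n_{\min})}\big)$.*

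The proof is given in §A.5. The machine may be miscalibrated, and the calibration sample may be far smaller than the batch. Under (M) and linear independence, $H^*$ equals
$$H(\eta):=-\sum_k\int\eta_k\log\eta_k\,d\mu .$$
This is the rate of an oracle that knows the whole distribution and needs only unconditional coverage (Behboodi et al., 2025).

## 4 Limits of methods using combinations of conformal $p$-values

Call a batch prediction set $\mathcal C$ *monotone* if there are score functions $T_1,\dots,T_K$ with the following property. For each $y$, given the calibration sample and any auxiliary randomization, $\mathbf 1\{y\in\mathcal C\}$ is a coordinatewise nonincreasing function of $(T_{y_i}(X_{n+i}))_{i\in[m]}$.

With $T_k=S_k$, this covers every nondecreasing combination of conformal $p$-values, including Bonferroni, Simes, adaptive Simes and Fisher. It also covers the estimated LRT of GHRS, with $T_k=\log\{\max_l(1-S_l)/(1-S_k)\}$. Indeed, the observed log-statistic minus a permuted one is a sum of batch scores minus a sum of calibration scores.

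**Theorem 4.1.** *Let $\mathcal C$ be valid and monotone, with any calibration sizes. Let $j\ne k$ be such that $T_j(X)$ is stochastically larger under $P_k$ than under $P_j$.*

*(i) Let $\kappa\in(0,1)$ and $\varepsilon_\kappa=\int(\kappa f_k-f_j)^+d\rho$. There is a binomial variable $W$, with parameters $m$ and $\pi_j(\kappa-\varepsilon_\kappa)$, such that with probability at least $1-2\alpha-2m\varepsilon_\kappa$,*
$$\max_{y\in\mathcal C}m_k(y)-\min_{y\in\mathcal C}m_k(y)\ge W .$$

*(ii) Suppose that $f_j\ge\kappa_0f_k$ for some $\kappa_0>0$, that $\pi_k>0$, and that $\log(\pi_j/\pi_k)>\mathrm{KL}(P_k\|P_j)$. There is $\gamma>0$, depending only on the distribution, such that as $m\to\infty$,*
$$\mathbb P\big(\log|\mathcal C|\ge m(H(\eta)+\gamma)\big)\ge1-\alpha-o(1).$$

The proof is given in §A.6. The ordering assumption says that class $k$ looks no more like class $j$ than class $j$ itself does. Part (i) reflects the known non-identifiability of a mixture proportion when one component is unspecified (Genovese and Wasserman, 2004; Blanchard et al., 2010). Monotone methods inherit this obstacle although every class has been sampled.

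*Gaussian classes.* Take two unit-variance Gaussian classes at distance $s>0$, as in the large-batch experiment of GHRS. Use posterior probability scores, fixed positive proportions and $n_k\asymp m$. Under $P_k$, the variable $\log(f_j/f_k)$ is $\mathcal N(-s^2/2,s^2)$. Hence
$$\kappa=\exp(-s^2/2-2s\sqrt{\log m})$$
gives $\varepsilon_\kappa\le m^{-2}$. Every monotone method based on these scores, or on the associated LRT scores, therefore has count intervals of length $m^{1-o(1)}$ with probability at least $1-2\alpha-o(1)$. Ours have length $O_{\mathbb P}(\sqrt{m\log m})$.

*Unbalanced batches.* Take a binary covariate that equals the label with probability $0.8$. Part (ii) applies as soon as one class is $2.3$ times as frequent as the other. All the methods above are then exponentially larger than $\mathcal C_\alpha^m$, in the regime of Theorem 3.3.

## 5 Discussion

A single batch prediction set can answer all the queries of §2.2 almost as precisely as any method devoted to one of them, while its size grows at the optimal rate. Theorem 4.1 shows that a better monotone combining function would not achieve this.

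The results have limits. The constant $L$ comes from a union bound and is conservative. We report no experiments and claim no improvement for small batches. There, one can intersect our set with the Simes set, each at level $\alpha/2$, which preserves our upper bounds up to constants.

Two questions remain open. We do not know the smallest possible factor $\Gamma$, either in the length or in the calibration sizes. Also, the convex program for the default class has size exponential in $K$, and we do not know whether the guarantee under (M) can be reached in time polynomial in $K$.

## A Proofs

We write $N_k=m_k(Y)$. The class $\mathcal A$ has at most $(r+1)^{2V}$ traces on any $r$ points.

### A.1 Proof of Theorem 2.1

Condition on $Y=y$ and fix $k$. If $m_k(y)=0$, then (2) is trivial. Otherwise, condition also on the multiset of the $n_k+m_k(y)$ covariates of class $k$. The batch part and the calibration part are each a sample without replacement from this multiset.

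Fix $A\in\mathcal A$ and apply Lemma B.1(a) to both parts. Except with probability $4e^{-L}$,
$$
\Big|\sqrt{\nu_k^y(A)}-\sqrt{m_k(y)\hat P_k(A)}\Big|\le\sqrt L+\sqrt{Lm_k(y)/n_k},
$$
which implies (2). A union bound over classes and traces gives a failure probability of at most $4K(n+m+1)^{2V}e^{-L}=\alpha$. ∎

### A.2 A deviation event

Let $L_0=4\log(16K/\delta)+8V\log(2n+2m+1)$. Conditionally on $Y$, apply Lemma B.1(b) with error probability $\delta/(2K)$ to the calibration part and the batch part of each class. This gives an event $\mathcal E_\delta$, of probability at least $1-\delta$, on which
$$
n_k\Big(\sqrt{\hat P_k(A)}-\sqrt{P_k(A)}\Big)^2\le L_0,\qquad\Big(\sqrt{\nu_k^Y(A)}-\sqrt{N_kP_k(A)}\Big)^2\le L_0
$$
for all $k$ and all $A\in\mathcal A$.

Put $L_1=(\sqrt{2L}+\sqrt{L_0})^2\le C_\delta L$. By the triangle inequality, on $\mathcal E_\delta$, for all $z\in\mathcal Z_\alpha$, $k\in[K]$ and $A\in\mathcal A$,
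$$
\begin{aligned}
\Big(\sqrt{\nu_k^z(A)}-\sqrt{m_k(z)P_k(A)}\Big)^2&\le L_1\big(1+m_k(z)/n_k\big),\\
\Big(\sqrt{\nu_k^Y(A)}-\sqrt{N_kP_k(A)}\Big)^2&\le L_1 .
\end{aligned}\tag{5}
$$

### A.3 Proof of Theorem 3.1(i)

Choose $q$ with $D(q)\le\delta^2$ whose value $w$ in (3) is at least $\omega_\delta(c)/2$. Given the data, draw $\tilde Y_i$ from $q(X_{n+i})$, independently over $i$.

Consider a second model, with batch proportions $m_k(q)/m$. Its class law is $Q_k$ if $m_k(q)>n'_k$, and $P_k$ otherwise. We compare the law of (competitor's calibration sample, batch covariates, $\tilde Y$) with the law of the corresponding data and true labels in the second model.

The squared Hellinger distance is subadditive over independent observations. A class with $m_k(q)>n_k'$ contributes $n_k'd_H^2(Q_k,P_k)$, through its calibration sample. Any other class contributes $m_k(q)d_H^2(Q_k,P_k)$, through the batch. The total variation distance is therefore at most $\sqrt{D(q)}\le\delta$. Since $I$ is valid in both models,
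$$
\mathbb P\big(c(Y)\in I,\ c(\tilde Y)\in I\big)\ge1-2\alpha-\delta .
$$
On this event $|I|\ge|\Sigma|$, where $\Sigma=c(\tilde Y)-c(Y)$.

The variable $\Sigma$ is a sum of $m$ iid variables in $[-1,1]$, and $|\mathbb E\Sigma|=w$. Let $\sigma^2$ be its variance and $\epsilon=\delta^{3/2}/4$. If $\epsilon w\le2$, the claim is trivial. Otherwise, it suffices to show that $\mathbb P(|\Sigma|<\epsilon w)\le\delta$.

If $\sigma^2\le\delta w^2/4$, this follows from Chebyshev's inequality. If $\sigma^2>\delta w^2/4$, the Berry–Esseen theorem with constant $1/2$ bounds the Kolmogorov distance between $\Sigma$ and its normal approximation by $1/\sigma$. Hence
$$
\mathbb P(|\Sigma|<\epsilon w)\le\frac{\epsilon w+2}{\sigma}\le\frac{2\epsilon w}{\sigma}\le\frac{4\epsilon}{\sqrt\delta}=\delta .\qquad∎
$$

### A.4 Proof of Theorem 3.1(ii)

We convert any accepted $z$ into a relabeling $q$ with $D(q)\le\delta^2$ that changes the query by a fixed fraction of $c(z)-c(Y)$. Set
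$$
R=4K\big(1+4L_1\log(2m)\big)+2,\qquad t=\frac{\delta^2}{72R},
$$
and choose $C_\delta$ so that $\Gamma\ge2/t$.

By Markov's inequality, $2tN_k\le m\pi_k$ holds for all $k$ except with probability $2Kt\le\delta$. We work on the intersection of this event with $\mathcal E_\delta$, and the rest of the proof is deterministic. Fix $z\in\mathcal Z_\alpha$ and a query $c$ with region $U$. Write
$$
b_k=m_k(z),\qquad B_k=b_k+N_k,\qquad\Lambda_k=1+b_k/n_k .
$$

**Step 1: the error measures.** Define the signed measures
$$
e_k=(\nu_k^z-b_kP_k)-(\nu_k^Y-N_kP_k).
$$
Both $\sum_k\nu_k^z$ and $\sum_k\nu_k^Y$ equal the counting measure of the batch. Therefore $\sum_ke_k=\sum_k(N_k-b_k)P_k$.

Also $|e_k(A)|\le2m$. By (5) and Lemma B.3(a), for $A\in\mathcal A$ and $\theta\in(0,1)$,
$$
\begin{aligned}
e_k(A)&\le\theta B_kP_k(A)+L_1\{\Lambda_k(\theta^{-1}+1)+\theta^{-1}-1\},\\
-e_k(A)&\le\theta B_kP_k(A)+L_1\{\Lambda_k(\theta^{-1}-1)+\theta^{-1}+1\}.
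\end{aligned}
$$
Take $\theta=\Lambda_ks/(1+\Lambda_ks)$, so that $\theta^{-1}=1+1/(\Lambda_ks)$. The first expression in braces is at most $4/s$ when $s\le1/\Lambda_k$. The second is at most $4/s$ when $s\le1$. Thus the assumptions of Lemma B.4 hold for both $U$ and $U^c$.

**Step 2: smoothing.** Apply Lemma B.4 to each of the cells $U,U^c$ that has positive $\rho$-measure, and glue the results. We obtain $v_k\in L^1(\rho)$ and $r_k\ge0$ such that $\sum_kr_k\le R$ and
$$
\sum_kv_k=\sum_k(N_k-b_k)f_k,\qquad\int(B_kf_k+v_k)^-d\rho\le r_k,\qquad\int\frac{v_k^2}{B_kf_k+|v_k|}d\rho\le2\Lambda_kr_k. \tag{6}
$$
Moreover, $\int_{U'}v_k\,d\rho=e_k(U')$ for each such cell $U'$.

**Step 3: the relabeling.** Let
$$
\beta_k=m\pi_k+t(b_k-N_k),\qquad\phi_k=\beta_kf_k+tv_k .
$$
Since $2tN_k\le m\pi_k$, we have $\beta_k\ge tB_k$. By (6), $\sum_k\phi_k=mf_\pi$ and $\sum_k\int\phi_k^-d\rho\le tR$.

Define $q_k=\phi_k^+/\sum_l\phi_l^+$, with an arbitrary choice where the denominator vanishes. Then $mq_kf_\pi\le\phi_k^+$. The numbers $\varepsilon_k=\int(\phi_k^+-mq_kf_\pi)d\rho$ sum to $\sum_k\int\phi_k^-d\rho$. Hence
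$$
\sum_k\varepsilon_k\le tR,\qquad\sum_k\int|mq_kf_\pi-\phi_k|\,d\rho\le2tR. \tag{7}
$$

**Step 4: bounding $D(q)$.** Lemma B.3(b) and $\beta_k\ge tB_k$ give
$$
\Big(\sqrt{\phi_k^+}-\sqrt{\beta_kf_k}\Big)^2\le\frac{2t^2v_k^2}{\beta_kf_k+t|v_k|}\le\frac{2tv_k^2}{B_kf_k+|v_k|}.
$$
Using (6) and $(\sqrt x-\sqrt{x'})^2\le|x-x'|$, we get
$$
x_k:=\int\Big(\sqrt{mq_kf_\pi}-\sqrt{\beta_kf_k}\Big)^2d\rho\le2\varepsilon_k+8tr_k+8r_k\frac{tb_k}{n_k}.
$$
By Lemma B.3(c), the $k$th term of $D(q)$ is at most $4x_k\min(1,n_k'/\beta_k)$, where the minimum is read as $1$ if $\beta_k=0$. Since $tb_k\le\min(tm,\beta_k)$, the assumption on $n_k$ yields
$$
\frac{tb_k}{n_k}\min\Big(1,\frac{n_k'}{\beta_k}\Big)\le\frac{\min(tm,n_k')}{n_k}\le t .
$$
Therefore $D(q)\le\sum_k(8\varepsilon_k+64tr_k)\le72tR=\delta^2$.

**Step 5: conclusion.** On a cell $U'$ of positive $\rho$-measure,
$$
\int_{U'}(\phi_k-m\pi_kf_k)\,d\rho=t\{(b_k-N_k)P_k(U')+e_k(U')\}=t\{\nu_k^z(U')-\nu_k^Y(U')\}.
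$$
By (5), a $\rho$-null cell contains at most $KL_1\le R$ batch points, so it contributes at most $R$ to $|c(z)-c(Y)|$. The functions $c_k$ are constant on cells, so (7) gives
$$
\Big|m\sum_k\int c_k(q_k-\eta_k)\,d\mu-t\{c(z)-c(Y)\}\Big|\le3tR\le1 .
$$
By Step 4, $q$ is admissible in (3). Hence $|c(z)-c(Y)|\le(\omega_\delta(c)+1)/t$. This holds for every $z\in\mathcal Z_\alpha$, and $\Gamma\ge2/t$, which proves (ii). Inequality (4) follows from (i), (ii) and a union bound. ∎

### A.5 Proof of Theorem 3.3

Let $P_k^S$ be the law of $S(X)$ in class $k$.

**(i)** For a map $r$ from $\mathbb R^K$ to the probability vectors on $[K]$, put
$$
\ell(\tau,r)=-\sum_k\tau_k\int\log r_k\,dP_k^S .
$$
The infimum of $\ell(\tau,r)$ over continuous maps bounded away from zero is $H_\tau$. To see this, mix the posterior under $\tau$ with a small uniform component, and approximate the result in $L^1$ by continuous maps with the same lower bound.

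The set $\mathcal T$ is compact and $\ell(\cdot,r)$ is continuous. Hence there are finitely many such maps $r^1,\dots,r^J$ with $\min_j\ell(\tau,r^j)<H^*+\varepsilon/2$ for every $\tau\in\mathcal T$.

Work on $\mathcal E_\delta\cap\{\max_k|N_k/m-\pi_k|\le m^{-1/3}\}$. We claim that, for all $m$ beyond a deterministic value, every $y\in\mathcal C_\alpha^m$ satisfies
$$
\max_{j\le J}\ \prod_{i\in[m]}r^j_{y_i}(S(X_{n+i}))\ge e^{-m(H^*+\varepsilon/2)}. \tag{8}
$$
Otherwise, take a sequence of realizations and vectors $y$ violating (8), along which $m\to\infty$ and $m_k(y)/m\to\tau_k$. By (5),
$$
\sup_{G\in\mathcal G}|\nu_k^y(G)/m-\tau_kP_k(G)|\to0 .
$$
By the Cramér–Wold theorem, the image of $\nu_k^y/m$ under $S$ converges weakly to $\tau_kP_k^S$. Likewise, the image of $\nu_k^Y/m$ converges to $\pi_kP_k^S$. Summing over $k$ shows that $\tau\in\mathcal T$.

For each $j$, minus the logarithm of the product in (8), divided by $m$, then tends to $\ell(\tau,r^j)$. This contradicts the violation of (8).

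Each product in (8) sums to one over $y\in[K]^m$. Hence $|\mathcal C_\alpha^m|\le Je^{m(H^*+\varepsilon/2)}$. Since $\delta$ is arbitrary, (i) follows.

**(ii)** Choose $\tau\in\mathcal T$ with $H_\tau>H^*-\varepsilon/2$. Draw $\tilde Y_i$ from the posterior under $\tau$ given $S(X_{n+i})$. The pairs $(S(X_{n+i}),\tilde Y_i)$ have exactly the law of a batch with proportions $\tau$. Hence $\mathbb P(\tilde Y\in\mathcal C)\ge1-\alpha$, and Lemma B.2 concludes.

Now assume (M), and recall that all sets in $\mathcal G$ are determined by $S$. The signed measure $\sum_k(\tau_k-\pi_k)P_k$ gives mass zero to $\{f_{\tau-\pi}\ge0\}\in\mathcal G$ and to its complement, so it is zero. The level sets of the posterior under $\tau$ given $X$ lie in $\mathcal G$ up to null sets, so this posterior is a function of $S(X)$. Thus the pairs $(X_{n+i},\tilde Y_i)$ themselves have the law of a batch with proportions $\tau$, and the argument applies to every valid set.

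**(iii)** Linear independence gives $\mathcal T=\{\pi\}$. A finite signed measure on $\mathbb R^K$ that vanishes on all half-spaces is zero. Hence there are $G_1,\dots,G_K\in\mathcal G$ for which the matrix $(P_k(G_l))_{k,l}$ is invertible.

Let $\Lambda=1+m/n_{\min}$. On $\mathcal E_\delta$, by (5) and Step 1 of §A.4, every $z\in\mathcal Z_\alpha$ satisfies
$$
\Big|\sum_k(N_k-m_k(z))P_k(G_l)\Big|=\Big|\sum_ke_k(G_l)\Big|=O\big(\sqrt{mL_1\Lambda}+L_1\Lambda\big).
$$
Since $L_1\Lambda=o(m)$, inverting the matrix gives the result. ∎

### A.6 Proof of Theorem 4.1

Independently for each batch example of class $j$, change its label to $k$ with probability $\min(1,\kappa f_k/f_j)$, evaluated at its covariate. Call the result $\tilde Y$. The number $W$ of changes is binomial with parameters $m$ and $\pi_j(\kappa-\varepsilon_\kappa)$.

Let $\bar F_l(s)=P_l(T_l>s)$ and $\tilde\pi_l=\mathbb P(\tilde Y_1=l)$. For all $s$ and $l$,
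$$
\mathbb P\big(\tilde Y_1=l,\ T_l(X_{n+1})>s\big)\le\tilde\pi_l\bar F_l(s)+\varepsilon_\kappa\mathbf 1\{l\in\{j,k\}\}. \tag{9}
$$
We check the three cases.

- For $l\notin\{j,k\}$, this is an equality.
- For $l=k$, the left side is at most $(\pi_k+\pi_j\kappa)\bar F_k(s)$, and $\tilde\pi_k=\pi_k+\pi_j(\kappa-\varepsilon_\kappa)$.
- For $l=j$, the left side is at most $\pi_j\{\bar F_j(s)-\kappa P_k(T_j>s)+\varepsilon_\kappa\}$. We conclude using $P_k(T_j>s)\ge\bar F_j(s)$ and $\tilde\pi_j\ge\pi_j(1-\kappa)$.

If two real variables satisfy $\mathbb P(T>s)\le\mathbb P(T'>s)+a$ for all $s$, they can be coupled so that $\mathbb P(T>T')\le a$. It suffices to evaluate their quantile functions at $u$ and at $u+a$ modulo one, with $u$ uniform.

Apply this conditionally on $\tilde Y$. By (9), we obtain variables $T_i'$ such that $T_{\tilde Y_i}(X_{n+i})\le T'_i$ for all $i$, except with probability $2m\varepsilon_\kappa$. Given $\tilde Y$, they are independent, are independent of the calibration sample, and have survival functions $\bar F_{\tilde Y_i}$. By (1), the vector $\tilde Y$ with scores $(T_i')_i$ is accepted with probability at least $1-\alpha$. Monotonicity then gives
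$$
\mathbb P(\tilde Y\in\mathcal C)\ge1-\alpha-2m\varepsilon_\kappa .
$$
Since $m_k(\tilde Y)-m_k(Y)=W$ and $\mathbb P(Y\in\mathcal C)\ge1-\alpha$, part (i) follows.

For (ii), take $\kappa\le\kappa_0$, so that $\varepsilon_\kappa=0$. Given the covariates, $\tilde Y$ is drawn from the relabeling $q^\kappa$ obtained from $\eta$ by moving mass $\kappa\pi_jf_k/f_\pi$ from coordinate $j$ to coordinate $k$. Its entropy is pointwise concave in $\kappa$. By monotone convergence, the right derivative of $H(q^\kappa)$ at zero is
$$
\pi_j\int\log(\eta_j/\eta_k)\,dP_k=\pi_j\{\log(\pi_j/\pi_k)-\mathrm{KL}(P_k\|P_j)\}>0 .
$$
Thus $H(q^\kappa)>H(\eta)$ for small $\kappa$, and Lemma B.2 concludes. ∎

## B Technical results

**Lemma B.1.**

*(a) Let $\hat p$ be the mean of $r$ draws without replacement from a population of zeros and ones with mean $p$. Then $\mathbb P(r(\sqrt{\hat p}-\sqrt p)^2>x)\le2e^{-x}$.*

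*(b) Let $\hat P$ be the empirical law of $r$ iid draws from $P$. Suppose that $\mathcal A$ has at most $M$ traces on any $2r$ points. With probability at least $1-\epsilon$, for all $A\in\mathcal A$,*
$$r\Big(\sqrt{\hat P(A)}-\sqrt{P(A)}\Big)^2\le4\log(8M/\epsilon).$$

*Proof.* By Hoeffding (1963, Theorems 1 and 4), the tail of $\hat p$ beyond $u$, on either side of $p$, has probability at most $e^{-r\,\mathrm{kl}(u,p)}$. Here $\mathrm{kl}$ is the binary Kullback–Leibler divergence. Since $\mathrm{kl}(u,p)\ge(\sqrt u-\sqrt p)^2$, part (a) follows.

For (b), we use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). They state that each of
$$
\sup_A\frac{P(A)-\hat P(A)}{\sqrt{P(A)}},\qquad\sup_A\frac{\hat P(A)-P(A)}{\sqrt{\hat P(A)}}
$$
is at most $2\sqrt{\log(8M/\epsilon)/r}$, except with probability $\epsilon/2$. It remains to note that $\sqrt x-\sqrt{x'}\le(x-x')/\sqrt x$ for $x>x'$. ∎

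The next lemma is a standard source coding argument; see Behboodi et al. (2025) for a version in this context.

**Lemma B.2.** *Fix a relabeling $q$, and let $H(q)=-\sum_k\int q_k\log q_k\,d\mu$. Suppose that, given the batch covariates and $\mathcal C$, the $\tilde Y_i$ are independent with laws $q(X_{n+i})$. For every $\varepsilon>0$, as $m\to\infty$,*
$$\mathbb P\big(\log|\mathcal C|\ge m(H(q)-\varepsilon)\big)\ge\mathbb P(\tilde Y\in\mathcal C)-o(1).$$

*Proof.* By the law of large numbers, $\prod_iq_{\tilde Y_i}(X_{n+i})\le e^{-m(H(q)-\varepsilon/2)}$ with probability tending to one. If $|\mathcal C|<e^{m(H(q)-\varepsilon)}$, the vectors of $\mathcal C$ satisfying this inequality have total conditional probability at most $e^{-m\varepsilon/2}$. ∎

**Lemma B.3.** *Let $x,p\ge0$, with the convention $0/0=0$.*

*(a) If $(\sqrt x-\sqrt p)^2\le E$ and $\theta\in(0,1)$, then*
$$-\theta p-(\theta^{-1}-1)E\le x-p\le\theta p+(\theta^{-1}+1)E.$$

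*(b) For $v\in\mathbb R$, we have $(\sqrt{(p+v)^+}-\sqrt p)^2\le2v^2/(p+|v|)$.*

*(c) For probability measures $P,Q$ and $a,b\ge0$,*
$$\max(a,b)\,d_H^2(Q,P)\le4\int\big(\sqrt{a\,dQ}-\sqrt{b\,dP}\big)^2.$$

*Proof.* (a) Expand $(\sqrt p\pm\sqrt E)^2$ and use $2\sqrt{pE}\le\theta p+E/\theta$. When $p<E$, the claimed lower bound on $x$ is negative and holds trivially.

(b) The left side is at most $v^2/(p+v)$ if $v\ge0$, at most $v^2/p$ if $-p\le v<0$, and equal to $p$ if $v<-p$. Each of these is at most the right side.

(c) Let $y$ denote the integral. The triangle inequality in $L^2$ gives $|\sqrt a-\sqrt b|\le\sqrt y$. A second application bounds both $\sqrt a\,d_H(Q,P)$ and $\sqrt b\,d_H(Q,P)$ by $2\sqrt y$. ∎

The last lemma is the main tool. It replaces signed measures that are small only on sets from $\mathcal G$ by densities that are small in a Hellinger sense. It preserves their sum and their individual masses.

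**Lemma B.4 (Smoothing).** *Assume (M). Let $U\in\mathcal G$ with $\rho(U)>0$, and let $B_k\ge0$ and $\Lambda_k\ge1$. Let $e_1,\dots,e_K$ be finite signed measures with $\sum_ke_k=\sum_kw_kP_k$ for some $w\in\mathbb R^K$. Suppose that, for every $k$ and every $A=U\cap G$ with $G\in\mathcal G$,*
$$
\pm e_k(A)\le\frac{\Lambda_ks}{1+\Lambda_ks}B_kP_k(A)+\min\Big(2m,\frac{4L_1}{s}\Big), \tag{10}
$$
*for $0<s\le1/\Lambda_k$ with the plus sign, and for $0<s\le1$ with the minus sign.*

*Then there are $v_k\in L^1(U,\rho)$ and $r_k\ge0$ such that $\sum_kv_k=f_w$ on $U$, $\int_Uv_k\,d\rho=e_k(U)$, and*
$$
\int_U(B_kf_k+v_k)^-d\rho\le r_k,\qquad\int_U\frac{v_k^2}{B_kf_k+|v_k|}d\rho\le2\Lambda_kr_k,
$$
$$
\sum_kr_k\le2K\big(1+4L_1\log(2m)\big)+1 .
$$

*Proof.* **A convex penalty.** Let $\psi_k$ be the even, convex, continuously differentiable function with $\psi_k(0)=0$ and $\psi_k'(s)=\Lambda_ks/(1+\Lambda_k|s|)$. It satisfies $0\le\psi_k(s)\le\min(|s|,\Lambda_ks^2/2)$. For $p\ge0$, define
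$$
\Psi_k(v;p)=\sup_{-1\le g\le1/\Lambda_k}\{gv-p\,\psi_k(g)\}.
$$
This function is convex and 1-Lipschitz in $v$, and $0\le\Psi_k(v;p)\le|v|$. The choices $g=-1$ and $g=v/(\Lambda_k(p+|v|))$ give
$$
\Psi_k(v;p)\ge(p+v)^-,\qquad\Psi_k(v;p)\ge\frac{v^2}{2\Lambda_k(p+|v|)} .
$$
We will therefore take $r_k=\int_U\Psi_k(v_k;B_kf_k)\,d\rho$. Let $F(v)$ be the sum of these integrals, and let
$$
\mathcal D=\Big\{v\in L^1(U,\rho)^K:\ \sum_kv_k=f_w,\ \int_Uv_k\,d\rho=e_k(U)\text{ for all }k\Big\}.
$$
It suffices to prove that $\inf_{\mathcal D}F\le2K(1+4L_1\log(2m))$.

The affine space $\mathcal D$ is nonempty. For any probability density $\varphi$ on $U$, it contains $v_k^0=w_kf_k+(e_k(U)-w_kP_k(U))\varphi$.

**Duality.** We use two standard facts (Rockafellar, 1974). First, let $F$ be a finite continuous convex function on a Banach space, bounded below on an affine space $v^0+\mathcal D_0$. Its infimum there equals the maximum of $\langle g,v^0\rangle-F^*(g)$ over continuous linear forms $g$ vanishing on $\mathcal D_0$. Second, the conjugate of a finite convex integral functional on $L^1$ is the integral of the pointwise conjugates.

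Here $g\in L^\infty(U,\rho)^K$, and
$$
F^*(g)=\sum_kB_k\int_U\psi_k(g_k)\,dP_k
$$
if $-1\le g_k\le1/\Lambda_k$ almost everywhere for all $k$. Otherwise $F^*(g)=\infty$.

If $g$ vanishes on $\mathcal D_0$, then $g_k-g_l$ is orthogonal to every integrable function with integral zero, and is therefore constant. Thus $g_k=h+u_k$ for a function $h$ and constants $u_k$. For some such $h$ and $u$,
$$
\inf_{\mathcal D}F=\sum_ku_ke_k(U)+\int_U\Big\{hf_w-\sum_kB_kf_k\,\psi_k(h+u_k)\Big\}d\rho. \tag{11}
$$
Here $h$ takes values in the nonempty compact interval $J=\bigcap_k[-1-u_k,\ \Lambda_k^{-1}-u_k]$.

**The dual function has level sets in $\mathcal G$.** For every $x\in\mathcal X$, replace $h(x)$ by the largest maximizer over $J$ of the concave function
$$
s\mapsto sf_w(x)-\sum_kB_kf_k(x)\psi_k(s+u_k).
$$
This does not decrease the right side of (11). For $s\in J$ with $s>\min J$, we have $h(x)\ge s$ if and only if the derivative at $s$ is nonnegative. Hence
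$$
\{h\ge s\}=\Big\{\sum_k\big(w_k-B_k\psi_k'(s+u_k)\big)f_k\ge0\Big\},
$$
which belongs to $\mathcal G$ by (M). For any other real $s$, the set $\{h\ge s\}$ is $\mathcal X$ or $\emptyset$. Consequently, with $g_k=h+u_k$, all the sets $\{g_k\ge s\}$ and $\{g_k<s\}$ belong to $\mathcal G$.

**Integration over levels.** Since $\sum_ke_k$ has density $f_w$, the right side of (11) equals
$$
\sum_k\Big\{\int_Ug_k\,de_k-B_k\int_U\psi_k(g_k)\,dP_k\Big\}.
$$
Fix $k$, and put $A_s=U\cap\{g_k\ge s\}$ and $A'_s=U\cap\{g_k<-s\}$. Since $-1\le g_k\le1/\Lambda_k$ everywhere, Fubini's theorem shows that the $k$th term equals
$$
\int_0^{1/\Lambda_k}\big\{e_k(A_s)-\psi_k'(s)B_kP_k(A_s)\big\}ds+\int_0^1\big\{-e_k(A_s')-\psi_k'(s)B_kP_k(A_s')\big\}ds .
$$
By (10), this is at most
$$
2\int_0^1\min(2m,4L_1/s)\,ds\le2\big(1+4L_1\log(2m)\big).
$$
Summing over $k$ completes the proof. ∎
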